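# Nearest Neighbors and Kernels in the Hilbert Geometry from Linear Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines (SVMs) in the Hilbert geometry rest on the fact that disjoint Hilbert balls can be separated by a hyperplane. We show that this property alone yields logarithmic dependence on the dimension in two other problems of metric learning.

For any convex body in $\mathbb R^d$ given by a membership oracle, and any fixed $\varepsilon>0$, we give a randomized data structure for $O(\log d)$-approximate nearest neighbor searching in the Hilbert metric. Up to factors polynomial in $d$ and the input precision, it uses $n^{1+\varepsilon}$ space and expected preprocessing time, and $\log n$ query time. We also show that every finite data set in a $d$-dimensional Hilbert geometry has a kernel whose squared feature distances never exceed the Hilbert distances and preserve their average within a factor $O(\log d)$. This factor is optimal, and the result extends Naor's average John theorem beyond normed spaces.

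Both results hold for every metric on a subset of $\mathbb R^d$ in which far-apart balls are linearly separable. For the data structure we also assume bounded precision and the ability to estimate distances and optimize linear functions over balls. The Wasserstein metrics on histograms are a further example.

**2012 ACM Subject Classification** Theory of computation → Computational geometry

**Keywords and phrases** Hilbert geometry, support vector machines, nearest neighbor searching, kernels, average distortion

## 1 Introduction

The Hilbert metric is a projectively invariant distance on the interior of a convex body $\Omega\subset\mathbb R^d$. It gives hyperbolic space when $\Omega$ is a ball, and it provides natural distances between probability distributions and between positive definite matrices. Acharya, Gezalyan, Vanecek, Mount, and Arya [2] introduced the SVM problem for this metric and asked for algorithms that avoid exponential growth with the dimension. Acharya, Gezalyan, and Mount [1] gave such an algorithm for polytopes described by their facets. They also proposed a classifier based on proximity, which works in a normed space whose dimension grows with the number of facets.

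In this paper, we study the two standard tools for nonlinear classification, nearest neighbors and kernels, for an arbitrary convex body in high dimension. A *$c$-approximate nearest neighbor* of a query $q$ is a data point whose distance from $q$ is at most $c$ times the minimum. A *kernel* is specified by a feature map into a Hilbert space.

Nearest neighbor structures are known for planar Hilbert geometries [11] and for hyperbolic space [8, 17]. A polytope with $m$ facets embeds isometrically in $\ell_\infty^{m(m-1)/2}$ [19], so Indyk's structure [16] gives approximation $O(\log\log m)$ with query time polynomial in $m$. This is better than our bound when there are few facets, but it is inefficient for general polytopes given by vertices and does not apply to curved bodies.

For normed spaces, Andoni, Naor, Nikolov, Razenshteyn, and Waingarten obtained approximation $O(\log d)$ in the cell-probe model [5], and approximation $d^{o(1)}$ with efficient queries but exponential preprocessing [6]. Their work is closely tied to Naor's average John theorem [22]; see also [4, 18]. These results do not apply to Hilbert geometries. Unless $\Omega$ is a polytope, its Hilbert geometry does not embed quasi-isometrically in any finite-dimensional normed space [7].

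Our main results follow. Throughout, $d\ge2$, and $|\cdot|$ is the Euclidean norm.

► **Theorem 1.** *Let $\Omega\subset\mathbb R^d$ be a convex body that is given by a membership oracle and lies within distance $2^L$ of the origin. Call a point of $\Omega$ admissible if it has $L$-bit rational coordinates and is at Euclidean distance at least $2^{-L}$ from $\partial\Omega$. For any $n$ admissible points and $0<\varepsilon\le1/2$, there is a randomized data structure with the following properties.*

- (i) *Its size and expected construction time are $n^{1+\varepsilon}\,\mathrm{poly}(d,L,1/\varepsilon)$.*
- (ii) *For each fixed admissible query, it runs in time $\mathrm{poly}(d,L,1/\varepsilon)\log n$ and, with probability at least $9/10$, returns an $O(\varepsilon^{-5}\log d)$-approximate nearest neighbor in the Hilbert metric $d^H_\Omega$.*

► **Theorem 2.** *There is an absolute constant $c>0$ such that the following hold.*

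- (i) *For every convex body $\Omega\subset\mathbb R^d$ and every finitely supported probability measure $\mu$ on $\mathrm{int}(\Omega)$, there is a map $\Psi$ from $\mathrm{int}(\Omega)$ to a Hilbert space such that $\|\Psi(x)-\Psi(y)\|^2\le d^H_\Omega(x,y)$ for all $x,y$, and*
$$\mathbb E_{x,y\sim\mu}\|\Psi(x)-\Psi(y)\|^2\ \ge\ \frac{c}{\log d}\,\mathbb E_{x,y\sim\mu}\,d^H_\Omega(x,y).$$
- (ii) *The factor $\log d$ is optimal up to a constant, already for the simplex.*

In [2], having a separator of margin $s$ is expressed as linear separability of the balls of radius $s$ around the two classes. We isolate this property. Let $X\subseteq\mathbb R^d$ be any set, let $\rho$ be any metric on $X$, and write $B(x,s)=\{y\in X:\rho(x,y)\le s\}$. For $K\ge2$, we say that $\rho$ has *$K$-separated balls* if
$$\rho(x,y)>Ks\quad\Longrightarrow\quad \mathrm{conv}\,B(x,s)\cap\mathrm{conv}\,B(y,s)=\emptyset .$$
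Every metric whose balls are convex has $2$-separated balls. The definition requires no translation invariance, homogeneity, or continuity, and it puts no restriction on the shapes of the balls.

► **Theorem 3.** *Let $\rho$ be a metric on $X\subseteq\mathbb R^d$ with $K$-separated balls.*

- (i) *Theorem 2(i) holds for $(X,\rho)$, with $K\log d$ in place of $\log d$.*
- (ii) *Under the precision and oracle assumptions (A1)–(A3) of Section 2.2, Theorem 1 holds for $(X,\rho)$, with approximation factor $O(K\varepsilon^{-5}\log d)$.*

For norms, part (i) is Naor's theorem [22] for finitely supported measures. Its proof begins with one ellipsoid that approximates every ball up to translation and scaling. No such ellipsoid exists in our setting.

Our construction uses the Euclidean SVM instead. One class is a single point $\lambda$, called the anchor. The other consists of the ball $B(q,s)$ and an approximate centerpoint of the data. We map $q$ to the resulting support vector, meaning the point of the convex hull of the second class that is nearest to $\lambda$. For a suitable anchor, the variance of these vectors is a nonincreasing function of $s$. After a change of coordinates, it stays between $1/\mathrm{poly}(d)$ and $\mathrm{poly}(d)$ unless half of the data forms a cluster. Among $O(\log d)$ consecutive radii, there is therefore one where the variance hardly changes. At that radius, nearby points typically have nearly the same support vector.

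### 1.1 Applications

Nielsen and Sun [23] proposed embedding graphs in the Hilbert geometry of the simplex. One might hope that a body tailored to the graph would need far fewer dimensions. For expanders it does not.

► **Corollary 4.** *If an $N$-vertex $3$-regular graph with spectral gap at least $g$ embeds with distortion $D$ in a $d$-dimensional Hilbert geometry, then $d\ge N^{cg/D}$, where $c>0$ is an absolute constant.*

For odd $D$, every $N$-point metric embeds with distortion $D$ in $\ell_\infty^m$ with $m=O(DN^{2/(D+1)}\log N)$ [20]. In turn, $\ell_\infty^m$ embeds isometrically in the simplex of dimension $2m-1$. Thus, for fixed $D$, the exponent in Corollary 4 has the right order.

Theorem 3 also applies to optimal transport. The Wasserstein metrics $W_p$ are not given by norms when $p>1$, but their balls are convex.

► **Corollary 5.** *Fix $p\in\{1,2,\dots\}\cup\{\infty\}$. The conclusions of Theorems 1 and 2(i) hold for $W_p$ on the probability distributions over any $d$-point metric space. For Theorem 1, the ground distances and the probabilities are assumed to be $L$-bit rationals.*

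Section 2 collects definitions and standard tools. Section 3 constructs the support vector maps and turns them into random partitions. Section 4 derives the main results, and Section 5 discusses open problems. Numerical details appear in Appendix A.

## 2 Mathematical Preliminaries

We write $e_1,\dots,e_d$ for the coordinate vectors, $t_+=\max(t,0)$, and $\|\cdot\|_F$ for the Frobenius norm. The variance of a random vector $y$ is $\mathrm{Var}\,y=\mathbb E|y-\mathbb Ey|^2$. A set *separates* two points if it contains exactly one of them.

### 2.1 The Hilbert Distance

For distinct $x,y\in\mathrm{int}(\Omega)$, let the line through them meet $\partial\Omega$ at $x'$ and $y'$, in the order $x',x,y,y'$. Then
$$d^H_\Omega(x,y)=\frac12\ln\frac{|y-x'|\,|x-y'|}{|x-x'|\,|y-y'|}.\tag{1}$$
This is a metric with convex balls. On the probability simplex it equals $\frac12\big(\max_i\ln(x_i/y_i)-\min_i\ln(x_i/y_i)\big)$ [19].

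### 2.2 Access to the Metric

For Theorem 3(ii), the data points and queries are drawn from a set of *admissible* points of $X$. We make the following assumptions. Polynomial time means polynomial in $d$, $L$, and the bit length of the arguments.

- **(A1)** $X$ lies within distance $2^L$ of the origin, and admissible points have $L$-bit rational coordinates. The $\rho$-distance between distinct admissible points lies in $[2^{-L},2^L]$ and can be estimated within a factor of $2$ in polynomial time.
- **(A2)** If $x,y$ are admissible and $\rho(x,y)>Ks$, then $\mathrm{conv}\,B(x,s)$ and $\mathrm{conv}\,B(y,s)$ are at Euclidean distance at least $2^{-L}$.
- **(A3)** Given an admissible $q$, rational $s\ge0$ and $\xi>0$, and a rational vector $w$, the support function $\sup\{\langle w,y\rangle:y\in B(q,s)\}$ can be computed deterministically within $\xi$ in polynomial time.

Assumption (A3) is an approximate form of the violation test of [2], which asks whether a hyperplane meets a given ball.

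### 2.3 Tools from Euclidean Geometry

For a compact convex set $C$, let $\Pi_C(\lambda)$ be the point of $C$ nearest to $\lambda$. The map $\Pi_C$ is $1$-Lipschitz. The function
$$\mathrm{dist}(\lambda,C)^2-|\lambda|^2=\min_{y\in C}\big(|y|^2-2\langle\lambda,y\rangle\big)$$
is concave, with gradient $-2\Pi_C(\lambda)$. Since $\langle\lambda-\Pi_C(\lambda),\,y-\Pi_C(\lambda)\rangle\le0$ for all $y\in C$, every nonempty compact convex $C'\subseteq C$ satisfies
$$|\Pi_{C'}(\lambda)-\Pi_C(\lambda)|^2\le \mathrm{dist}(\lambda,C')^2-\mathrm{dist}(\lambda,C)^2.\tag{2}$$

We also use three standard facts about a probability measure on $\mathbb R^d$ (see [13]). Let $0<\delta,\phi\le1/2$.

- There is a *centerpoint*: every closed halfspace containing it has mass at least $1/(d+1)$.
- For a family of VC dimension $v$, a sample of size $O(\delta^{-1}(v\log(1/\delta)+\log(1/\phi)))$ meets every member of mass at least $\delta$, with probability at least $1-\phi$.
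- For such a family, a sample of size $\mathrm{poly}(v,1/\delta)$ estimates the mass of every member within $\delta$, with probability at least $3/4$.

## 3 Partitions from Support Vectors

Throughout this section, $\rho$ has $K$-separated balls, $X$ is bounded, and $\mu$ is a probability measure with finite support $P\subseteq X$. We fix a radius $r>0$, and a larger radius $R$ that is specified in Lemma 7. A *cluster* is a subset of $P$ of $\rho$-diameter at most $KR$.

Fix $\tau>0$ such that $\mathrm{conv}\,B(x,R)$ and $\mathrm{conv}\,B(y,R)$ are more than $4\tau$ apart whenever $x,y\in P$ and $\rho(x,y)>KR$. Such a $\tau$ exists in both cases that we need. If $X$ is finite, these hulls are disjoint polytopes. Under (A2), we take $\tau=2^{-L}/5$.

Let $T_s(q)$ be the closed convex hull of $\{y\pm\tau e_i: y\in B(q,s),\ 1\le i\le d\}$. By the choice of $\tau$, the set $\{x\in P:z\in T_R(x)\}$ is a cluster for every $z\in\mathbb R^d$.

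Given a point $z$ and an invertible matrix $A$, define
$$C_s(q)=A\big(\mathrm{conv}(T_s(q)\cup\{z\})-z\big),\qquad f_s(\lambda)=\mathbb E_{x\sim\mu}\,\mathrm{dist}(\lambda,C_s(x))^2 .$$
The bodies $C_s(q)$ contain the origin and grow with $s$. The triangle inequality gives
$$\rho(x,q)\le r\quad\Longrightarrow\quad C_s(x)\subseteq C_{s+r}(q)\subseteq C_{s+2r}(x).\tag{3}$$

### 3.1 Choosing Coordinates

The first lemma replaces John's ellipsoid. It finds coordinates in which, seen from $z$, a noticeable part of the data lies in every direction.

The proof combines an intersection of random hulls, as in algorithms for Tverberg points [14], with a version of Forster's transform [10] computed by rescaling in the manner of [9]. Alon, Moran, and Yehudayoff [3] used Forster's transform for a related purpose, to bound sign rank from below by a spectral gap.

► **Lemma 6.** *There is a number $\kappa\in(0,1)$, depending only on $d$ and with $1/\kappa\le\mathrm{poly}(d)$, and a randomized procedure that with probability at least $1/2$ finds $z$ and $A$ such that*
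$$f_0(\lambda)\le(1-\kappa)|\lambda|^2\qquad\text{whenever }|\lambda|\le2/\kappa.$$

**Proof.** *Sampling.* Draw $N$ independent groups $\Gamma_1,\dots,\Gamma_N$, each consisting of $k$ independent samples from $\mu$. Put $\kappa_0=1/(32d^2k^2)$ and $\kappa=\kappa_0^2/8$.

Let $\mathcal R$ be the family of unions of $2d$ sets, each defined by one linear and one quadratic inequality. Its VC dimension is $\mathrm{poly}(d)$. Take $N=(dk)^{c_1}$ for a large constant $c_1$, and then $k=c_2d^3$ for a large constant $c_2$. Since $\log N=O(\log k)$, with probability at least $1/2$ both of the following hold:

- (a) every group meets every closed halfspace of mass at least $1/(d+1)$;
- (b) the $Nk$ samples estimate the mass of every member of $\mathcal R$ within $\kappa_0/4$.

Assume (a) and (b). By (a), each $\mathrm{conv}\,\Gamma_j$ contains every centerpoint of $\mu$. Linear programming therefore finds a point $z$ in all of these hulls, together with a convex combination $z=\sum_{x\in\Gamma_j}a_xx$ for each $j$.

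Let $Y_j$ be the matrix whose $2dk$ columns are $a_x(x-z\pm\tau e_i)$, for $x\in\Gamma_j$ and $1\le i\le d$. Its columns sum to zero, and
$$Y_jY_j^\top=\sum_{x\in\Gamma_j}a_x^2\big(2d\,(x-z)(x-z)^\top+2\tau^2I\big).$$
Thus the smallest and largest eigenvalues $\ell_j$ and $\ell_j'$ of $Y_jY_j^\top$ satisfy $\ell_j'/\ell_j\le1+d\Delta^2/\tau^2$, where $\Delta$ is the Euclidean diameter of $P$.

*Rescaling.* Define
$$\Sigma(A)=\frac1N\sum_j\frac{AY_jY_j^\top A^\top}{\|AY_j\|_F^2},\qquad \varphi(A)=\frac1N\sum_j\ln\|AY_j\|_F^2-\frac2d\ln|\det A|.$$
Start with $A=I$. While $\Sigma(A)$ has an eigenvalue below $1/(4d)$, choose a unit vector $w$ with $w^\top\Sigma(A)w\le1/(3d)$ and replace $A$ by $(I+ww^\top)A$. This doubles $\det A$ and adds $3|w^\top AY_j|^2$ to $\|AY_j\|_F^2$. So $\varphi$ changes by at most $(1-2\ln2)/d<-1/(3d)$.

We have $\|Y_j\|_F^2\le d\ell_j'$, while $\|AY_j\|_F^2\ge\ell_j\|A\|_F^2\ge d\ell_j|\det A|^{2/d}$ for every $A$. Hence the loop stops within $3d\ln(1+d\Delta^2/\tau^2)$ steps, with $\Sigma(A)\succeq I/(4d)$.

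Finally, multiply $A$ by a scalar so that every nonzero vector $A(x-z\pm\tau e_i)$ with $x\in P$ has length at least $2/\kappa$. This does not change $\Sigma(A)$.

*The estimate.* Fix a unit vector $\lambda$. Let $g(x)$ be the maximum of $\langle\lambda,u\rangle_+/|u|$ over the nonzero vectors $u=A(x-z\pm\tau e_i)$, and let $g_j=\max_{x\in\Gamma_j}g(x)$. The columns $v$ of $AY_j$ sum to zero, so
$$|\lambda^\top AY_j|\le\sum_v|\langle\lambda,v\rangle|=2\sum_v\langle\lambda,v\rangle_+\le2g_j\sum_v|v|\le 2g_j\sqrt{2dk}\,\|AY_j\|_F .$$
Since $\lambda^\top\Sigma(A)\lambda\ge1/(4d)$, the average of the $g_j^2$ is at least $1/(32d^2k)$. The average of $g^2$ over all the samples is thus at least $\kappa_0$. As $g\le1$, at least a $\kappa_0/2$ fraction of the samples lie in $\{g^2>\kappa_0/2\}$. This set belongs to $\mathcal R$, so by (b) its mass is at least $\kappa_0/4$. Therefore $\mathbb E_\mu g^2\ge\kappa$.

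Now let $0\le t\le2/\kappa$ and $x\in P$, and let $u$ attain $g(x)$. The point $t\,g(x)\,u/|u|$ lies on the segment $[0,u]\subseteq C_0(x)$, and its squared distance from $t\lambda$ is $t^2(1-g(x)^2)$. Averaging gives $f_0(t\lambda)\le(1-\kappa)t^2$. ◀

### 3.2 The Support Vector Map

For $0<\gamma<1$, a *$\gamma$-stable map* consists of functions $\Phi:X\to\mathbb R^d$ and $b:P\to[0,\infty)$ such that

- **(M1)** $|\Phi(q)|\le3/\kappa$ for all $q$;
- **(M2)** $\mathrm{Var}_\mu\Phi\ge1/(32d)$;
- **(M3)** $|\Phi(q)-\Phi(x)|\le b(x)$ whenever $x\in P$ and $\rho(x,q)\le r$;
- **(M4)** $\mathbb E_\mu b^2\le\gamma^2\,\mathrm{Var}_\mu\Phi$.

► **Lemma 7.** *Let $\eta=\gamma^2/32$ and*
$$R=2r\left\lceil\frac{\ln(4d/\kappa)}{\ln(1+\eta)}\right\rceil=O(\gamma^{-2}r\log d).$$
*Then there is either a cluster of mass at least $1/2$ or a $\gamma$-stable map.*

**Proof.** Take $z$ and $A$ from Lemma 6. If the cluster $\{x\in P:z\in T_R(x)\}$ has mass at least $1/2$, we are done, so assume otherwise.

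If $z\notin T_R(x)$, there is a unit vector $w$ with $\langle w,y\rangle\le0$ for all $y\in C_R(x)$. Summing over the $2d$ vectors $e=\pm e_i$ gives
$$\sum_e\mathrm{dist}(e,C_R(x))^2\ge\sum_e\langle w,e\rangle_+^2=1.$$
This holds on a set of mass at least $1/2$. Hence one of these vectors satisfies $f_R(e)\ge1/(4d)$. Fix it, and for $0\le s\le R$ define
$$G_s(\lambda)=f_s(\lambda)-|\lambda-e|^2,\qquad V_s=\sup_\lambda G_s(\lambda).$$
By Section 2.3, $G_s$ is concave, and
$$\nabla G_s(\lambda)=2\big(e-\mathbb E_x\Pi_{C_s(x)}(\lambda)\big).\tag{4}$$

For $|\lambda|\le2/\kappa$, Lemma 6 gives $G_s(\lambda)\le G_0(\lambda)\le-\kappa|\lambda|^2+2|\lambda|-1$. The right side is at most $1/\kappa$, and it equals $-1$ when $|\lambda|=2/\kappa$. On the other hand, $G_s(e)\ge f_R(e)\ge1/(4d)$. By concavity, $G_s$ attains its maximum in the ball $|\lambda|\le2/\kappa$, and
$$\frac1{4d}\le V_R\le V_s\le V_0\le\frac1\kappa .$$
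By the choice of $R$, some $s\in\{0,2r,\dots,R-2r\}$ satisfies $V_s\le(1+\eta)V_{s+2r}$.

Put $V=V_{s+2r}$, and let the anchor $\lambda$ maximize $G_{s+2r}$. Define
$$\Phi(q)=\Pi_{C_{s+r}(q)}(\lambda),\qquad y(x)=\Pi_{C_{s+2r}(x)}(\lambda),$$
$$a(x)=\Big(\mathrm{dist}(\lambda,C_s(x))^2-\mathrm{dist}(\lambda,C_{s+2r}(x))^2\Big)^{1/2}.$$
By (4), $\mathbb Ey=e$. It follows that
$$\mathrm{Var}\,y=\mathbb E|\lambda-y|^2-|\lambda-e|^2=V,\qquad \mathbb Ea^2=G_s(\lambda)-G_{s+2r}(\lambda)\le\eta V.\tag{5}$$

If $\rho(x,q)\le r$, then (2) and (3) give $|\Phi(q)-y(x)|\le a(x)$. This includes the case $q=x$, so (M3) holds with $b=2a$. The triangle inequality in $L_2(\mu)$ also gives
$$\sqrt{\mathrm{Var}\,\Phi}\ge\sqrt V-\sqrt{\eta V}\ge\sqrt V/2 .$$
Thus $\mathrm{Var}\,\Phi\ge1/(16d)$ and $\mathbb Eb^2\le4\eta V\le(\gamma^2/2)\,\mathrm{Var}\,\Phi$. These are (M2) and (M4), each with a factor of two to spare. Finally, $0\in C_{s+r}(q)$, so $|\Phi(q)|\le|\lambda|\le2/\kappa$. ◀

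### 3.3 Balanced Cuts

We round a stable map by a random threshold, as in the proof of Cheeger's inequality. Let $m$ be a coordinatewise median of $\Phi$ under $\mu$, and let $t_0=36/\kappa^2$. Choose a coordinate $i$, a sign $\sigma$, and $t\in[0,t_0]$ uniformly and independently. The resulting *test* is the set
$$S=\{q\in X:\ \sigma(\Phi_i(q)-m_i)>\sqrt t\,\}.$$

► **Lemma 8.** *Every test has $\mu(S)\le1/2$, and $\mathbb E\,\mu(S)\ge\alpha$, where $\alpha=\kappa^2/(2304d^2)$. There are numbers $\omega(x)\ge0$ with $\mathbb E_\mu\omega\le3\gamma\,\mathbb E\,\mu(S)$ such that*
$$\Pr[S\text{ separates }x\text{ and }q]\le\omega(x)\qquad\text{whenever }x\in P\text{ and }\rho(x,q)\le r.$$

**Proof.** The first claim follows from the choice of $m$. By (M1), $\Pr[q\in S]=|\Phi(q)-m|^2/(2dt_0)$. Since $\mathbb E_\mu|\Phi-m|^2\ge\mathrm{Var}\,\Phi$, the second claim follows from (M2).

For real $u,v$ we have $\sum_{\sigma=\pm1}|(\sigma u)_+^2-(\sigma v)_+^2|\le|u-v|(|u|+|v|)$. Summing over coordinates and applying Cauchy–Schwarz and (M3), the separation probability is at most
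$$\omega(x)=\frac{b(x)\,\big(2|\Phi(x)-m|+b(x)\big)}{2dt_0}.$$
By (M4) and Cauchy–Schwarz, $\mathbb E_\mu\omega\le(2\gamma+\gamma^2)\,\mathbb E\,\mu(S)$. ◀

A single test may cut off very little mass. We obtain a balanced cut by taking a union of tests and flagging the few points that were exposed to too much risk.

► **Lemma 9.** *Let $0<\beta<1$ and $\gamma=\beta^2/24$, so that $R=O(\beta^{-4}r\log d)$. There is a randomized procedure that returns one of the following:*

- (i) *a cluster of mass at least $3/8$;*
- (ii) *a cut $H\subseteq X$, which is a union of at most $\lceil6/\alpha\rceil$ tests, and a flagged set $F\subseteq P$, with $1/4\le\mu(H)\le5/8$ and $\mu(F)\le\beta$.*

*For any $x\in P$ and $q\in X$ with $\rho(x,q)\le r$,*
$$\Pr[\text{a cut is returned},\ x\notin F,\ \text{and }H\text{ separates }x\text{ and }q]\le2\beta .$$

**Proof.** An attempt starts with $U=P$, and each point has charge zero. While $\mu(U)>3/4$, apply Lemma 7 to $\mu$ conditioned on $U$. If it gives a cluster, return that cluster, whose mass is at least $3/8$. Otherwise, add $\omega(x)$ to the charge of each $x\in U$, then draw a test $S$ and replace $U$ by $U\setminus S$.

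When the loop ends, let $H$ be the union of the tests, and let $F$ be the set of points with charge above $\beta$. A round removes at most half of the mass of $U$, so $1/4\le\mu(H)\le5/8$. The attempt *fails* if it has not finished after $\lceil6/\alpha\rceil$ rounds or if $\mu(F)>\beta$. We repeat independent attempts until one succeeds.

Each test removes mass at least $3\alpha/4$ in conditional expectation. The expected number of tests is thus at most $4/(3\alpha)$, and the first kind of failure has probability at most $2/9$. By Lemma 8, the expected $\mu$-weighted total charge is at most $3\gamma$ times the expected mass removed, and so at most $\beta^2/8$. If $\mu(F)>\beta$, the total charge exceeds $\beta^2$, which has probability at most $1/8$. An attempt therefore succeeds with probability at least $1/2$.

Suppose that $H$ separates $x$ and $q$, and that $x\notin F$. Consider the first test containing either point. It separates them, and when it was drawn, $x$ was in $U$ with updated charge at most $\beta$. The updated charge is known before the test is drawn, and the values $\omega(x)$ over all such rounds sum to at most $\beta$. So this event has probability at most $\beta$ in one attempt. Conditioning on success at most doubles the probability. ◀

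## 4 Nearest Neighbors and Kernels

In this section, we derive both parts of Theorem 3 from Lemma 9.

### 4.1 The Nearest Neighbor Structure

As in [5, 16], we build a tree that either removes a cluster or applies a cut. To let the query follow a single path, we send each data point to both sides of a cut and reduce its weight on the wrong side. Weights of this kind come from binary search with errors [24].

**Proof of Theorem 3(ii).** Assume $n\ge2$, and first fix $r$. Put
$$\zeta=\frac{\varepsilon}{50},\qquad \beta=\frac{\varepsilon}{440\ln(1/\zeta)}\le\zeta,\qquad \theta=n^{-\varepsilon/2}.$$

*Construction.* Each node receives a weighted subset of the data. The root receives all the points, with weight $1$. A node first discards the points of weight below $\theta$, and it becomes a leaf if none remain. Otherwise, it applies Lemma 9 to the normalized weights, using fresh randomness.

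- If a cluster is returned, the node stores one point of it. Its only child receives the points outside the cluster.
- If a cut is returned, the node stores the tests defining $H$. It has one child for $H$ and one for $X\setminus H$. A flagged point keeps its weight in both children. Any other point keeps its weight in the child on its own side, and its weight is multiplied by $\zeta$ in the other child.

A query follows its own side of each cut and collects the stored points along its path.

*Size.* Consider a node of total weight $W$. Each child has weight at most $(3/4+\beta+\zeta)W\le7W/8$, and its children together have weight at most $(1+2\zeta)W$. An internal node has weight at least $\theta$. Hence a path contains at most
$$1+\frac{\ln(n/\theta)}{\ln(8/7)}\le h:=11\ln n$$
internal nodes. The total weight on any level is at most $n(1+2\zeta)^h\le n^{1+\varepsilon/2}$. Retained points have weight at least $\theta$, so each level holds at most $n^{1+\varepsilon}$ copies of points.

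By Lemma 10 in Appendix A, a node takes expected time $\mathrm{poly}(d,L,1/\varepsilon)$ per point, and its cut can be stored and evaluated within the same polynomial bound. Since $\log n=O(dL)$, the tree meets the bounds of Theorem 1.

*Correctness.* Let $x$ be a data point with $\rho(x,q)\le r$. At each node on the path of $q$ that retains $x$, the conditional probability that the weight of $x$ is multiplied by $\zeta$ is at most $2\beta$. By Markov's inequality, with probability at least $9/10$ this happens at most $20\beta h$ times. In that case the weight of $x$ stays at least $\zeta^{20\beta h}=\theta$, and $x$ is never discarded.

The path ends at an empty node, so $x$ must have been removed as part of a cluster. The point stored for this cluster is within distance $r+KR$ of $q$.

*All radii.* Build one tree for each $r=2^j$ with $-L\le j\le L$, and a dictionary that detects queries equal to a data point. Search all the trees, and return the collected point of least estimated distance. By (A1), one value of $r$ lies between the nearest neighbor distance and twice that distance. If its tree succeeds, the approximation factor is
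$$O(KR/r)=O(K\beta^{-4}\log d)=O(K\varepsilon^{-5}\log d).\qquad ◀$$

Appendix A verifies (A1)–(A3), with $K=3$, for the Hilbert and Wasserstein metrics. This proves Theorem 1 and the algorithmic part of Corollary 5.

### 4.2 The Kernel

We use the duality between average distortion and spectral gaps due to Naor [21], and include the short argument.

**Proof of Theorem 3(i).** First let $X$ be finite with at least two points, and let $\mu$ have full support. Let $\mathcal N$ be the convex cone of squared Euclidean distance matrices on $X$. Let $a>0$ be the maximum of $\sum_{x,y}\mu(x)\mu(y)D_{xy}$ over all $D\in\mathcal N$ with $D_{xy}\le\rho(x,y)$ for $x\ne y$. We must show that
$$\mathbb E_{x,y\sim\mu}\,\rho(x,y)=O(Ka\log d).\tag{6}$$

A small regular simplex is strictly feasible, so strong duality holds. Since $\mathcal N$ is a cone, there are symmetric multipliers $c_{xy}\ge0$ such that $\sum_{x,y}c_{xy}\rho(x,y)=a$ and
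$$\sum_{x,y}c_{xy}(u(x)-u(y))^2\ge\sum_{x,y}\mu(x)\mu(y)(u(x)-u(y))^2\qquad\text{for all }u:X\to\mathbb R .$$

Let $(Z_t)$ be the continuous-time Markov chain that jumps from $x$ to $y$ at rate $c_{xy}/\mu(x)$, started from $\mu$. It is stationary and reversible. Its expected total jump length in unit time is $a$, so $\mathbb E\rho(Z_0,Z_1)\le a$. The displayed inequality says that its spectral gap is at least $1$. Hence every $S\subseteq X$ satisfies
$$\Pr[S\text{ separates }Z_0\text{ and }Z_1]\ge2(1-\exp(-1))\,\mu(S)(1-\mu(S))\ge\mu(S)(1-\mu(S)).\tag{7}$$

Apply Lemma 9, independently of the chain, with $r=20a$ and $\beta=1/30$. Suppose that it returns a cut with probability one. By (7), the cut separates $Z_0$ and $Z_1$ with probability at least $3/16$. But this probability is at most
$$\Pr[\rho(Z_0,Z_1)>r]+\Pr[Z_0\in F]+2\beta\le\frac1{20}+\frac1{10}<\frac3{16},$$
a contradiction. So there is a cluster $Q$ with $\mu(Q)\ge3/8$. Its diameter is at most $KR=O(Ka\log d)$.

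Let $u(x)=\rho(x,Q)$. For $t\ge0$, the set $\{u>t\}$ misses $Q$. By (7), its mass is at most $8/3$ times the probability that it separates $Z_0$ and $Z_1$. Integrating over $t$ gives
$$\mathbb E_\mu u\le\tfrac83\,\mathbb E|u(Z_0)-u(Z_1)|\le\tfrac83a.$$
Since $\rho(x,y)\le u(x)+KR+u(y)$, we obtain (6). Both sides of (6) are continuous in $\mu$, so the assumption of full support can be dropped.

Now let $X$ be arbitrary. Each finite $Y\subseteq X$ that contains the support of $\mu$ inherits $K$-separated balls, and so has a suitable matrix $D$. The functions $D$ on $X\times X$ with $0\le D\le\rho$ form a compact set in the product topology, and suitability on a given $Y$ is a closed condition. Thus a single $D$ is suitable on every such $Y$. By Schoenberg's theorem [25], a function that is a squared Euclidean distance on each finite subset has the form $\|\Psi(x)-\Psi(y)\|^2$ for a map $\Psi$ into a Hilbert space. ◀

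Taking $K=2$ proves Theorem 2(i) and the remaining part of Corollary 5.

### 4.3 Optimality and Expanders

**Proof of Theorem 2(ii) and Corollary 4.** Let $G$ be a $3$-regular graph on $N$ vertices, with path metric $d_G$ and spectral gap at least $g$. The average of $d_G$ over pairs of vertices is at least a constant times $\log N$. For any map $\Psi$ into a Hilbert space, the average of $\|\Psi(x)-\Psi(y)\|^2$ over pairs is at most $O(1/g)$ times its average over edges [15].

Suppose that $G$ is embedded in a $d$-dimensional Hilbert geometry with $t\,d_G\le d^H_\Omega\le Dt\,d_G$. Apply Theorem 2(i) to the uniform measure on its vertices. The two facts above give $t\log N/\log d=O(Dt/g)$, which is Corollary 4.

For Theorem 2(ii), let $d$ be large, and take $d/2\le N\le d+1$ with $g$ bounded below by an absolute constant [15]. List the vertices as $v_0,\dots,v_d$, with repetitions if needed. Map each vertex $x$ to the point of the simplex whose coordinates are proportional to $\exp(d_G(x,v_i))$. By the formula in Section 2.1, this is an isometry. Any $\Psi$ with $\|\Psi(x)-\Psi(y)\|^2\le d_\Omega^H(x,y)$ has average squared distance $O(1)$ on the image, while the average Hilbert distance is at least a constant times $\log d$. ◀

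## 5 Conclusions

We have shown that linear separability of balls, the property behind the Hilbert SVM, suffices for kernels with logarithmic average distortion. With oracle access and bounded precision, it also suffices for efficient nearest neighbor searching. The bounds do not depend on the combinatorial complexity of the body.

Several questions remain. The factor $\log d$ is optimal for kernels, but we have not proved it optimal for nearest neighbor searching. The polynomials in our running times have high degree, and reducing them would be necessary for practical use. The kernel of Theorem 2 comes from duality and compactness, and we give no efficient way to evaluate it at new points. Finally, the nesting property (3) uses the symmetry of the metric, so our results do not cover the Funk distance.

## A Computing the Primitives

We use the following consequence of the ellipsoid method [12, Chapter 4]. For a convex body with known inscribed and circumscribed balls, approximate membership testing and approximate evaluation of the support function reduce to each other. Either one allows an efficiently computable convex function to be minimized over the body within error $\xi$. These algorithms are deterministic, and they run in time polynomial in $d$, the bit length of the two balls, and $\log(1/\xi)$.

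### A.1 Finite Precision

In this subsection, "polynomial" means $\mathrm{poly}(d,L,1/\beta)$. Maps and tests need only be defined at admissible points.

► **Lemma 10.** *Assume (A1)–(A3), and let $r$ and the weights of $\mu$ have polynomial bit length. The procedure of Lemma 9 can be run in expected time $|P|$ times a polynomial. The resulting cut can be stored in polynomial space and evaluated at an admissible point in polynomial time.*

**Proof.** *Coordinates.* The linear program in Lemma 6 has polynomial size. The rescaling loop takes $O(d(L+\log d))$ steps. Because of the slack between $1/(4d)$ and $1/(3d)$, each $w$ can be taken parallel to an integer vector with $O(\log d)$-bit entries. The final scalar can be a power of two. Thus $z$, $A$, and $A^{-1}$ have polynomial bit length.

*Nearest points.* Let $h_{q,s}$ be the support function in (A3). The support function of $C_s(q)$ at $w$ is
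$$\max\big\{0,\ h_{q,s}(A^\top w)+\tau\|A^\top w\|_\infty-\langle A^\top w,z\rangle\big\}.$$
This body contains the points $A(q-z\pm\tau e_i)$, which supply an inscribed ball. We can therefore compute $\Pi_{C_s(q)}(\lambda)$ to any polynomial number of bits, since a near-minimizer of the strongly convex function $|\lambda-y|^2$ is close to its minimizer. The same holds for $T_s(q)$.

*Clusters.* Compute a set that includes every $x\in P$ with $z\in T_R(x)$ and excludes every $x$ with $\mathrm{dist}(z,T_R(x))>\tau$. For any two of its points, the hulls of their $R$-balls are within $4\tau$ of each other, so this set is a cluster. If its mass is below $1/2$, the rest of the proof of Lemma 7 applies.

*Stable maps.* Let $\xi$ be a power of two near $(\gamma\kappa/d)^{c_3}$, for a large constant $c_3$. For each of the polynomially many pairs $(e,s)$ in Lemma 7, maximize $G_{s+2r}$ within $\xi$ over the ball $|\lambda|\le2/\kappa$. Each evaluation takes $|P|$ nearest point computations.

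Define $\Phi$ to be the deterministically computed nearest point, with error at most $\xi$ and with values on a dyadic grid. Set $b=2\tilde a+4\xi$, where $\tilde a$ approximates $a$ within $\xi$. Then (M1) and (M3) hold by construction. We check (M2) and (M4) directly and accept any pair that passes.

We claim that some pair passes whenever the conclusion of Lemma 6 holds. Consider the pair chosen in Lemma 7. The gradient (4) is $2$-Lipschitz, so $G_{s+2r}(\lambda)\ge V-\xi$ implies $|e-\mathbb Ey|^2\le\xi$. In place of (5), we get
$$\mathrm{Var}\,y\ge V-O(\sqrt\xi/\kappa),\qquad \mathbb Ea^2\le\eta V+\xi.$$
Since $V\ge1/(4d)$, the spare factors of two in Lemma 7 absorb these errors and those in $\Phi$ and $b$.

If the linear program is infeasible or no pair passes, we sample again. The expected number of trials is at most two.

*Tests.* Since $\Phi$ takes values on a grid, only polynomially many bits of the threshold $t$ matter. The values $\omega(x)$ can be rounded up within the slack between $2\gamma+\gamma^2$ and $3\gamma$. A test is specified by $z,A,\lambda,s,i,\sigma,m_i$, and $t$, and it is evaluated by one nearest point computation. ◀

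### A.2 The Hilbert Metric

We verify (A1)–(A3) in the setting of Theorem 1, with $K=3$ and with $L$ replaced by $O(L)$. If $u$ and $v$ are both at distance at least $\delta$ from $\partial\Omega$, then (1) gives
$$\ln\big(1+2^{-L-1}|u-v|\big)\le d^H_\Omega(u,v)\le\ln\big(1+|u-v|/\delta\big).\tag{8}$$
Distances between distinct admissible points therefore lie between $2^{-O(L)}$ and $O(L)$. They can be estimated by locating the endpoints of the chord by bisection. This proves (A1).

For (A2), let $x,y$ be admissible with $d^H_\Omega(x,y)>3s$, so that $s=O(L)$. By (1), every $u\in B(x,s)$ lies in $\exp(-2s)\,x+(1-\exp(-2s))\,\Omega$. Hence $u$ is at distance at least $\exp(-2s)2^{-L}$ from $\partial\Omega$, and the same holds for every $v\in B(y,s)$. Since $d^H_\Omega(u,v)\ge d^H_\Omega(x,y)/3$, inequality (8) yields $|u-v|\ge2^{-O(L)}$. The balls are convex, so (A2) follows.

For (A3), the case $s=0$ is trivial. Otherwise, consider a ray from $q$. Let $\partial\Omega$ be at distance $b$ along the ray and at distance $a$ in the opposite direction. By (1), the ray leaves $B(q,s)$ at distance
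$$\frac{ab\,(1-\exp(-2s))}{a+b\exp(-2s)}.$$
Here $a,b\in[2^{-L},2^{L+1}]$, and both can be found by bisection. This gives an inscribed ball and an approximate membership test for $B(q,s)$, and hence its support function.

### A.3 The Wasserstein Metrics

Let $D_{ij}$ be the ground metric, and let $X\subset\mathbb R^d$ be the closed probability simplex. The ball $B(q,s)$ consists of the column-sum vectors of the nonnegative matrices $\pi$ that have row sums $q$ and satisfy
$$\sum_{i,j}\pi_{ij}D_{ij}^p\le s^p\quad(p<\infty),\qquad\text{or}\qquad \pi_{ij}=0\text{ whenever }D_{ij}>s\quad(p=\infty).$$
It is therefore convex. Distances and support functions are computed by linear programming, which gives (A1) and (A3) with $L$ replaced by $\mathrm{poly}(d,L)$.

For (A2), let $W_p(x,y)>3s$. If $p<\infty$, any $u\in B(x,s)$ and $v\in B(y,s)$ satisfy
$$(W_p(x,y)/3)^p\le W_p(u,v)^p\le\|u-v\|_1\max_{i,j}D_{ij}^p,$$
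so $|u-v|\ge2^{-\mathrm{poly}(d,L)}$. If $p=\infty$, the two balls are disjoint polytopes whose vertices have bit length $\mathrm{poly}(d,L)$, independently of $s$. Their distance is again at least $2^{-\mathrm{poly}(d,L)}$.
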